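# Essentially decentralized Newton steps need one global scalar per conjugate gradient iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essentially decentralized optimization algorithms combine neighbor-to-neighbor messages with a few globally shared scalars. The interior point method of Engelmann, Stomberg and Faulwasser spends two such scalars in each inner conjugate gradient (CG) iteration. This paper determines how many any inner algorithm needs to keep pace with CG. Consider Newton systems with condition number at most $\kappa$ which CG solves to a small tolerance $\epsilon$ within $k$ iterations. We show that $k$ global scalars and $k$ communication rounds suffice, whereas $k-1$ scalars force $\Omega(\sqrt\kappa/k^2)$ rounds. If a fixed fraction of the $k$ scalars is missing, the bound rises to $\Omega(\sqrt\kappa\ln(1/\epsilon))$ over a wide range of $k$. Chebyshev iteration attains this with no global communication. We also give matching bounds on the number of global bits. The lower bounds allow unlimited local computation and message size, and they hold for linear-quadratic problems on a chain.

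## I. Introduction

Optimization-based control of networked systems calls for algorithms that work without a coordinator. Engelmann, Stomberg and Faulwasser [1] propose an interior point method, d-IP, which comes close to this goal. Vectors are exchanged only between neighbors, but some scalars are shared by the whole network. They call such a method *essentially decentralized*. Three of these scalars per outer iteration set the step sizes and the barrier parameter. Most belong to the inner conjugate gradient method d-CG [2], which takes two global sums per iteration. In the comparison in [3], d-IP converges faster than the fully decentralized alternatives. This raises the question of how many global scalars its speed requires.

Several techniques lower the cost of these sums. The $s$-step and pipelined variants of CG group them or overlap them with other work [4], [5], but their number stays proportional to the iteration count. Chebyshev iteration avoids them, and in return it does not adapt to the problem [6]. If CG terminates *exactly* after $k$ steps, each subsystem can recover its part of the solution from $O(k)$ of its own iterates by identifying a linear recurrence, as in finite-time consensus [7]. One might therefore expect that the sums can be removed altogether.

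The known lower bounds do not decide this. They show that order $\sqrt\kappa\ln(1/\epsilon)$ matrix-vector products [8], [9] or communication rounds [10] are needed in the worst case, or that CG moves information by only one edge per iteration [11]. Such obstacles slow down CG as well. To our knowledge, no lower bound on global communication is available for the problems on which CG is *fast*.

This paper provides such bounds. At a small positive tolerance, which is how d-IP uses its inner algorithm, matching $k$ iterations of d-CG takes exactly $k$ global scalars. With only $0.99k$ of them, no algorithm improves on Chebyshev iteration by more than a constant factor.

Our communication model is related to Valiant's common bits [12] and to hybrid networks [13]. Counting real-valued messages under a regularity assumption goes back to Abelson [14], and we use the Borsuk–Ulam theorem as in the theory of nonlinear widths [15]. The hard problems are built from the classical correspondence between moments and tridiagonal matrices [16]. They also exploit the sensitivity of CG polynomials near large eigenvalues, cf. [17]. The new ingredient is a family of systems whose solution at one row depends on a residual polynomial that is invisible from that row.

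Section II states the problem, and Section III gives upper bounds. Section IV proves the lower bounds. Section V draws the consequences for d-IP. Two technical lemmas are proved in the appendix.

## II. Preliminaries and problem statement

### A. The Newton system of d-IP

The method of [1] solves
$$
\min_x\ \sum_{i\in\mathcal S}f_i(x_i)\quad\text{s.t.}\quad g_i(x_i)=0,\quad h_i(x_i)\le0\quad(i\in\mathcal S),\qquad\sum_{i\in\mathcal S}A_ix_i=b. \tag{1}
$$
The network is described by sets $\mathcal C_i\subseteq\{1,\dots,n_c\}$, where $\mathcal C_i$ contains the indices of the nonzero rows of $A_i$. Subsystem $i$ *takes part* in the rows $\mathcal C_i$. Two subsystems are neighbors if they take part in a common row.

In each outer iteration, eliminating the local variables leaves the Schur complement system
$$
S\lambda=s,\qquad S=\sum_{i\in\mathcal S}S_i,\qquad s=\sum_{i\in\mathcal S}s_i, \tag{2}
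$$
for the multiplier step, which we denote by $\lambda$. The pair $(S_i,s_i)$ is known to subsystem $i$ and supported on $\mathcal C_i$. Hence one round of neighbor-to-neighbor communication suffices to assemble $s$ or to multiply a vector by $S$. The iterates of d-CG are those of CG applied to (2) [2].

Throughout, $\|\cdot\|$ is the Euclidean norm, $[v]_j$ is the $j$th entry of $v$, and arithmetic is exact. The letter $C$ and the $O$-notation stand for absolute constants.

**Definition 1 (Problems on which d-CG is fast).** Fix a network, an integer $k\ge1$, and numbers $\kappa>1$ and $\epsilon\in(0,1)$. The class $\mathcal P$ consists of all data $(S_i,s_i)_{i\in\mathcal S}$ with $I\preceq S\preceq\kappa I$ and $\|s\|\le1$ for which CG, started at zero, reaches $\|S\lambda-s\|\le\epsilon$ within $k$ iterations. An algorithm *solves* $\mathcal P$ if it always returns $\lambda$ with $\|S\lambda-s\|\le2\epsilon$.

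### B. Counting global communication

**Definition 2 (Inner algorithms).** An algorithm with $T\ge1$ *rounds* consists of an *announcement* $\Gamma$, which is a function of all data, and of outputs $[\lambda]_j$. Each output $[\lambda]_j$ is an arbitrary function of $\Gamma$ and of the data within distance $T$ of the subsystems taking part in row $j$. The algorithm uses

- $G$ *global scalars* if $\Gamma:\mathcal P\to\mathbb R^G$ is continuous;
- $B$ *global bits* if $\Gamma:\mathcal P\to\{0,1\}^B$ is arbitrary.

The algorithm may depend on the network and on $(k,\kappa,\epsilon)$.

This covers every protocol that interleaves $T$ rounds of messages of any size with global operations: take $\Gamma$ to be the list of their results. A global sum, minimum or maximum counts as one scalar. In particular, ADMM, overlapping Schwarz methods and local preconditioners are covered. Some regularity of $\Gamma$ is needed when counting scalars, since otherwise one real number could encode the whole problem. The bit model needs no such assumption.

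**Remark 1 (The cost of d-CG).** Run $k$ iterations of d-CG and return the first iterate that meets the tolerance. This solves $\mathcal P$ with $k$ rounds and $2k$ scalars. After an exact solution is found, we set the remaining sums to zero. This keeps $\Gamma$ continuous, because both sums are bounded by a multiple of the squared energy error, which CG never increases. □

## III. Inner algorithms with little global communication

For a polynomial $p(z)$ with $p(0)=1$, we always write $q=(1-p)/z$. If all subsystems know $p$, they can compute $\lambda=q(S)s$ in $\deg p$ rounds, and then $s-S\lambda=p(S)s$.

**Theorem 1 (Sufficient communication).** On every network, $\mathcal P$ can be solved

1. with $\lceil\frac12\sqrt\kappa\ln(1/\epsilon)\rceil$ rounds and no global communication;
2. with $k$ rounds and $k$ global scalars;
3. with $T$ rounds and $O\big(k^2\log(2k\rho)+k\log(1/\epsilon)\big)$ global bits, where $k\le T\le\sqrt\kappa$ and $\rho=\sqrt\kappa/T$.

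*Proof.* Statement 1 is the classical bound $2e^{-2T/\sqrt\kappa}$ for Chebyshev iteration.

For statement 2, write $p=1+\sum_{j=1}^kc_jz^j$ and announce the minimizer $c\in\mathbb R^k$ of
$$
\|p(S)s\|^2+4^{-k}\epsilon^2\|c\|^2 .
$$
This is a strongly convex quadratic, so $c$ depends continuously on the data. The residual polynomials of CG have their roots in $[1,\kappa]$, so those of degree at most $k$ have $\|c\|\le2^k$. Hence the minimum is at most $2\epsilon^2$. It follows that $\|p(S)s\|\le\sqrt2\,\epsilon$ and $\|c\|\le2^{k+1}$.

For statement 3, let $l=\lfloor T/k\rfloor$. Define the polynomial $F$ of degree $l-1$ by $F(\kappa\sin^2t)=\big(\sin(lt)/(l\sin t)\big)^2$. Then $F(0)=1$, and $0\le F(z)\le\min\{1,(2k\rho)^2/z\}$ on $[1,\kappa]$. Announce each $c_j$ rounded to within $\epsilon(2k\rho)^{-2k}/(2k)$, and let $\tilde p$ be the rounded polynomial. The product $F^k\tilde p$ has degree at most $T$ and leaves a residual of norm at most $\sqrt2\,\epsilon+\epsilon/2<2\epsilon$. ∎

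## IV. Lower bounds

### A. Hard problems on a chain

The *chain* with $n_c$ subsystems is the network with $\mathcal C_i=\{i,i+1\}\cap\{1,\dots,n_c\}$. Every tridiagonal system with $S\succeq I$ is a Newton system on it. Indeed, let $MM^\top=S-\frac12I$ be the Cholesky factorization, with $M$ lower bidiagonal, and consider
$$
\min_{x,w}\ \sum_i\tfrac12x_i^2+(w_i-[s]_i)^2\quad\text{s.t.}\quad M_{ii}x_i+M_{i,i-1}x_{i-1}+w_i=0\quad\text{for all }i, \tag{3}
$$
with $x_0=0$. Here subsystem $i$ owns the scalar state $x_i$ and the scalar input $w_i$. This is a strongly convex instance of (1) with linearly independent constraints. At the origin it gives $S_i=Me_ie_i^\top M^\top+\frac12e_ie_i^\top$ and $s_i=[s]_ie_i$, which sum to $S$ and $s$.

We assemble hard systems from blocks. A block has the roots of a polynomial $p$ among its eigenvalues, and the first entry of its solution depends on $p$. Its first $T+2$ rows, however, reveal nothing about $p$.

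Fix $T$ and parameters $\Xi$ and $D$, and set
$$
N=2T+3,\qquad 2\le\Xi\le\kappa/2,\qquad D\ge N\sqrt{\Xi/\kappa},\qquad\Lambda=e^{3D},\qquad\tau=\frac{1+3D}{\Xi}. \tag{4}
$$
Note that $N\le5T$. Fix also a finite, possibly empty set $\mathcal A\subset[1,\Xi/2]$, and let $a=\sum_{\alpha\in\mathcal A}1/\alpha$. A polynomial $p$ of degree $k$ is *admissible* if $p(0)=1$ and $p$ has $k$ simple roots in $[1,\Xi/2]$ which include $\mathcal A$. Its other roots are called *free*. For a linear functional $\varphi$ on polynomials and a root $\zeta$ of $p$, put
$$
R(p,\varphi)=\frac{2\Lambda}{\Xi}\sum_{j=0}^N|\varphi(z^jp)|\frac{\tau^j}{j!},\qquad v_\zeta=\frac{|\varphi(p/(z-\zeta))|+R(p,\varphi)}{|p'(\zeta)|}. \tag{5}
$$

**Lemma 1 (Blocks).** For admissible $p$ there are tridiagonal matrices $J_p$ of order $k+N+1$ with $I\preceq J_p\preceq\kappa I$, and vectors $s_{p,\varphi}$. Both are continuous in $p$, and $s_{p,\varphi}$ is linear in $\varphi$. With $R=R(p,\varphi)$ and a number $\omega>0$ independent of $(p,\varphi)$, the following hold.

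- (a) The leading $(T+2)\times(T+2)$ submatrix of $J_p$ and the first $T+2$ entries of $s_{p,\varphi}$ do not depend on $p$.
- (b) $\|p(J_p)s_{p,\varphi}\|\le R$.
- (c) $|\omega[\lambda]_1-\varphi(q)|\le2\|J_p\lambda-s_{p,\varphi}\|+R$ for every vector $\lambda$.
- (d) $\|s_{p,\varphi}\|^2\le a\sum_{\alpha\in\mathcal A}\alpha v_\alpha^2+k\Lambda\sum_{\theta\text{ free}}v_\theta^2+R^2$.

The proof is in Appendix A.

Now fix a scale $\sigma\ge40\epsilon$. To a tuple $(p;\varphi_1,\dots,\varphi_W)$ we associate the block diagonal system with blocks $(J_p,\sigma s_{p,\varphi_i})$. In front of each block we insert $T+1$ rows of the identity with zero right-hand side. Through (3), this is a problem on the chain with $W(k+3T+5)$ subsystems, and it depends continuously on the tuple. Longer chains are padded with further identity rows. Links whose coupling coefficient is zero remain available to the algorithm.

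We call the tuple *feasible* if
$$
\sum_i\|s_{p,\varphi_i}\|^2\le\frac1{\sigma^2},\qquad\sum_iR(p,\varphi_i)^2\le\frac{\epsilon^2}{(k+1)\sigma^2}. \tag{6}
$$

**Lemma 2 (Equal announcements).** The system of a feasible tuple belongs to $\mathcal P$. Suppose an algorithm with $T$ rounds makes the same announcement for two feasible tuples $(p;\varphi_i)$ and $(\bar p;\bar\varphi_i)$, and reaches $\|S\lambda-s\|\le\sigma/20$ on both. Then
$$
\sum_{i:\ \varphi_i=\bar\varphi_i}\varphi_i(q-\bar q)^2\le\frac1{16}. \tag{7}
$$

*Proof.* By (6) and (b), we have $\|s\|\le1$ and $\|p(S)s\|\le\epsilon/\sqrt{k+1}$. We now use a known property of CG, cf. [18]. Unless one of them vanishes, the residuals $r^0,\dots,r^k$ are orthogonal, and $r^j=p_j(S)s$ with $\deg p_j=j$ and $p_j(0)=1$. Thus $p(S)s=\sum_jc_jr^j$ with $\sum_jc_j=1$. This gives $\min_j\|r^j\|^2\le(k+1)\|p(S)s\|^2\le\epsilon^2$, so the system is in $\mathcal P$.

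Let $y_i$ be $\omega/\sigma$ times the output in the first row of block $i$. By (c) and (6), the vector $(y_i-\varphi_i(q))_i$ has norm at most $\frac1{10}+\frac1{40}=\frac18$. The same holds for the second tuple.

Apart from $\Gamma$, the number $y_i$ depends only on the preceding identity rows and on the first $T+1$ subsystems of the block. The first $T+1$ columns of the block's Cholesky factor are determined by its leading $(T+2)\times(T+2)$ submatrix. Hence (a) gives $y_i=\bar y_i$ whenever $\varphi_i=\bar\varphi_i$. The triangle inequality yields (7). ∎

### B. The exact number of global scalars

We use the Borsuk–Ulam theorem in the following form: every continuous map from the unit sphere of $\mathbb R^{G+1}$ to $\mathbb R^G$ takes the same value at some pair of points $u$ and $-u$.

**Theorem 2 ($k-1$ scalars do not suffice).** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $\epsilon\le ck^{-5}$ and $T\le c\sqrt\kappa/k^2$. On a chain with at least $k(k+3T+5)$ subsystems, no algorithm with $T$ rounds and $k-1$ global scalars solves $\mathcal P$.

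*Proof.* Let $\Theta=16k^2$ and substitute $z=\Theta\sin^2(t/2)$ for $t\in[0,\pi]$. Then $\cos(it)$ is a polynomial of degree $i$ in $z$. For a unit vector $u=(u_0,\dots,u_{k-1})$, define
$$
p_u=\cos(kt)-\frac{z}{2\Theta\sqrt k}\sum_{i=0}^{k-1}u_i\cos(it).
$$
The second term has modulus at most $1/2$. By Bernstein's inequality, its derivative in $t$ has modulus at most $k/2$.

The signs of $p_u$ alternate at $t=j\pi/k$, so $p_u$ has $k$ simple roots in $(0,\Theta)$. At a root $\zeta$ we have $|\cos(kt)|\le1/2$. Therefore $t\ge\pi/(3k)$, which gives $\zeta\ge16/9$. Moreover, $|dp_u/dt|\ge(\sqrt3-1)k/2\ge k/3$, which gives $|p_u'(\zeta)|\ge1/(24k)$. Markov's inequality gives $|p_u'|\le3k^2/\Theta<1$ on $[0,\Theta]$, and hence $|p_u/(z-\zeta)|\le1$ there.

Let $\varphi_i(f)$ be $2\Theta\sqrt k$ times the coefficient of $\cos(it)$ in $f$. Then
$$
|\varphi_i(f)|\le64k^{5/2}\max_{[0,\Theta]}|f|,\qquad\varphi_i(q_u-q_{-u})=2u_i .
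$$
Take $\mathcal A=\emptyset$, $D=1$, $\sigma=40\epsilon$, and $\Xi=C_0k^4$ with $C_0\ge64$. The conditions (4) hold if $c\le1/(5\sqrt{C_0})$. Since $\Theta\tau\le1$, we get $R(p_u,\varphi_i)=O(k^{-3/2}/C_0)$. So the second condition in (6) holds for a large absolute $C_0$. Next, $v_\zeta=O(k^{7/2})$, and (d) gives $\sum_i\|s_{p_u,\varphi_i}\|^2=O(k^{10})$. So the first condition holds if $c$ is small.

Thus $(p_u;\varphi_0,\dots,\varphi_{k-1})$ is a continuous family of feasible tuples. By the Borsuk–Ulam theorem, some $u$ and $-u$ receive the same $k-1$ scalars. For this pair the left side of (7) equals $4$, a contradiction. ∎

### C. Falling back to the Chebyshev rate

For fixed $k$ and $\epsilon$, Theorem 2 has the optimal dependence on $\kappa$. Next we remove the factor $k^{-2}$ and gain the factor $\ln(1/\epsilon)$. To this end we fix some roots at the lower end of the spectrum. They make $p$ very steep at its free roots, which keeps $\|s\|$ small.

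Let $k=m+n+2$ with integers $m,n\ge1$, and let
$$
1\le L\le m,\qquad K\ge\max\{8,12n/m\},\qquad\Theta=Km^2/L^2,\qquad\Xi\ge4\Theta. \tag{8}
$$
The fixed roots and their polynomial are
$$
\mathcal A=\{1\}\cup\{2(1+i^2/L^2):0\le i\le m\},\qquad P=\prod_{\alpha\in\mathcal A}(1-z/\alpha).
$$
Note that $\mathcal A\subset[1,4\Theta/K]\subset[1,\Theta/2]$. For $l=1,\dots,n$, define
$$
\theta_l(y)=\Theta\Big(1+\frac{l-1/2+y/4}{n}\Big),\qquad I_l=\theta_l([-1,1])\subset[\Theta,2\Theta].
$$

**Lemma 3 (Size of the right-hand side).** Let $Q=\prod_{l=1}^n(1-z/\zeta_l)$ with $\zeta_l\in I_l$, so that $p=PQ$ is admissible.

1. If $z\in I_l$ and $\mathcal J\subseteq\{1,\dots,n\}\setminus\{l\}$, then $\prod_{j\in\mathcal J}|1-z/\zeta_j|\ge22^{-n}$.
2. Suppose that $R(p,\varphi)\le1$ and that, for some $V\ge1$, all polynomials $f$ and all $\alpha\in\mathcal A$,
$$
|\varphi(Pf)|\le V\max_{[\Theta,2\Theta]}|f|,\qquad|\varphi(p/(z-\alpha))|\le3e^{2n\alpha/\Theta}. \tag{9}
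$$
Then
$$
\|s_{p,\varphi}\|\le e^{8L}+4k\sqrt\Lambda\,\Theta V\,22^n(8/K)^m. \tag{10}
$$

The proof is in Appendix B.

**Theorem 3 (No gain over Chebyshev iteration).** For every $\beta\in(0,1)$ there is $c>0$ with the following property. Let
$$
e^{-k}\le\epsilon\le c,\qquad\max\{k,T\}\le c\sqrt\kappa\ln(1/\epsilon).
$$
On a chain with at least $k(k+3T+5)$ subsystems, no algorithm with $T$ rounds and at most $(1-\beta)k$ global scalars solves $\mathcal P$. It cannot even guarantee $\|S\lambda-s\|\le\sqrt\epsilon$ on $\mathcal P$.

*Proof.* We choose $K$ and $\gamma\in(0,1]$ below, depending only on $\beta$, and we choose $c$ last. Since $k\ge\ln(1/\epsilon)\ge\ln(1/c)$, we may assume that $k$ and $1/\epsilon$ are large in terms of $\beta$. Put
$$
m=\lceil\beta k/4\rceil,\quad n=k-m-2,\quad G=\lfloor(1-\beta)k\rfloor,\quad d=n-G-1\ge\beta k/2,
$$
$$
L=\tfrac{\beta}{20}\ln(1/\epsilon),\qquad\Xi=4\Theta,\qquad D=\gamma k,\qquad\sigma=20\sqrt\epsilon .
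$$
Then (8) holds if $K\ge48/\beta$. The conditions (4) hold if $k\le L\sqrt{\kappa/(8K)}$ and $T\le\gamma L\sqrt{\kappa/K}/10$, which is true for small $c$.

*Step 1: the polynomials.* For a unit vector $u=(u_0,\dots,u_G)$, at most $G$ of the numbers $\sum_iu_il^i$, $l=1,\dots,n$, vanish. Multiply them by a constant and call the results $\tilde y_l(u)$. By compactness, the constant can be chosen so that, for every $u$, at least $d+1$ indices satisfy $|\tilde y_l(u)|>1$. Let $y_l(u)$ be $\tilde y_l(u)$ clipped to $[-1,1]$. Define
$$
Q_u=\prod_{l=1}^n\big(1-z/\theta_l(y_l(u))\big),\qquad p_u=PQ_u .
$$

*Step 2: the functionals.* Let $\mathcal J$ be a set of $d+1$ indices with $|\tilde y_l(u)|\ge1$, and let $Z$ be the product of the corresponding factors of $Q_u$. For $l\in\mathcal J$, the roots of $Q_u$ and $Q_{-u}$ in $I_l$ are its two endpoints. Hence we can define
$$
\psi_{u,\mathcal J}(f)=\sum_{Z(\theta)=0}\frac{f(\theta)}{p_{-u}(\theta)Z'(\theta)} .
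$$
This functional vanishes on all multiples of $Q_u$. On multiples of $Q_{-u}$ we evaluate it with the partial fraction identities
$$
\sum_\theta\frac1{Z'(\theta)(z-\theta)}=\frac1{Z(z)},\qquad\sum_\theta\frac{\theta^j}{Z'(\theta)}=0\quad(0\le j<d).
$$
We also have $Z(0)=1$ and $Z(\alpha)\ge e^{-2n\alpha/\Theta}$ for $\alpha\in\mathcal A$. So, for $\psi=\psi_{u,\mathcal J}$ and for both $p=p_u$ and $p=p_{-u}$,
$$
\psi(z^jp)=0\quad(j<d),\qquad|\psi(p/(z-\alpha))|\le e^{2n\alpha/\Theta},\qquad\psi(q_{-u}-q_u)=1. \tag{11}
$$
Lemma 3 gives $|Z'(\theta)|\ge22^{-n}/(2\Theta)$ and $|Q_{-u}(\theta)|\ge22^{-n}/(4n)$. Thus the first bound in (9) holds with $V=8n^2\Theta\,484^n$.

To remove the choice of $\mathcal J$, take weights $\chi_{\mathcal J}(u)$ proportional to $\prod_{l\in\mathcal J}\max\{0,|\tilde y_l(u)|-1\}$ and summing to one over all sets of $d+1$ indices. They are continuous and even in $u$. Omitting terms of weight zero, set
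$$
\varphi_u=\tfrac12\sum_{\mathcal J}\chi_{\mathcal J}(u)\,(\psi_{u,\mathcal J}-\psi_{-u,\mathcal J}).
$$
This functional is continuous and odd in $u$. It satisfies (9) and (11), because these conditions are convex and hold for both $\psi_{u,\mathcal J}$ and $-\psi_{-u,\mathcal J}$.

*Step 3: feasibility.* Since $|Q_u|\le1$ on $[\Theta,2\Theta]$, we have $|\varphi_u(z^jp_u)|\le V(2\Theta)^j$. Also $2\Theta\tau\le2\gamma k$ for large $k$. By (11), only terms with $j\ge d$ contribute to (5). For $\gamma\le\beta/(4e)$ we obtain
$$
R(p_u,\varphi_u)\le\frac{2\Lambda V}{\Xi}\,e^{2\gamma k}\Big(\frac{2e\gamma k}{d}\Big)^d\le C^k(4e\gamma/\beta)^{\beta k/2}.
$$
Choose $\gamma$ so that this is at most $e^{-k}$.

Since $\Theta\le Kk^2$, the last term in (10) is at most $K^2C^k(8/K)^{\beta k/4}$. Choose $K\ge48/\beta$ with $C(8/K)^{\beta/4}\le1/2$. For large $k$ this gives $\|s_{p_u,\varphi_u}\|\le\epsilon^{-2/5}+1\le1/\sigma$. Moreover, $e^{-k}\le\sqrt\epsilon/(20\sqrt{k+1})$, because $\epsilon\ge e^{-k}$. As $\|u\|=1$, the tuple
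$$
(p_u;\ u_0\varphi_u,\dots,u_G\varphi_u)
$$
is feasible.

*Step 4: the contradiction.* By the Borsuk–Ulam theorem, some $u$ and $-u$ receive the same $G$ scalars. Each $u_i\varphi_u$ is even in $u$, so the two tuples have the same functionals. By (11), the left side of (7) equals $\sum_iu_i^2=1$. This contradicts Lemma 2, since $\sigma/20=\sqrt\epsilon$. ∎

### D. Counting bits

Finally, we drop the continuity of $\Gamma$ and allow randomization.

**Theorem 4 (Global bits).** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $\rho=\sqrt\kappa/T\ge k^4$ and $\epsilon\le1/\rho$. Consider a chain with at least $k^2(k+3T+5)\log_2\rho$ subsystems. Suppose an algorithm with $T$ rounds, $B$ global bits and shared randomness solves each problem in $\mathcal P$ with probability at least $1/2$. Then
$$
B\ge\tfrac1{100}k^2\log_2\rho .
$$

*Proof.* We store a bit array in the digits of the coefficients of $p$. Each block is built from the earlier digits and reads one later digit. Take
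$$
m=\lfloor k/2\rfloor,\quad n=k-m-2,\quad L=D=1,\quad K=\rho,\quad\Xi=\rho^2/25,\quad\sigma=40\epsilon .
$$
Then (4) and (8) hold for large $k$. Put $y=z/\Theta$, $r=\lfloor n/4\rfloor$, $H=\lfloor\frac m4\log_2\rho\rfloor$ and $W=rH$. For bits $u_{it}$ with $r\le i<2r$ and $1\le t\le H$, define
$$
Q_u=\prod_{l=1}^n\big(1-z/\theta_l(0)\big)-100^{-n}\sum_{i,t}u_{it}4^{-t}y^{i+1},\qquad p_u=PQ_u .
$$
At the two endpoints of $I_l$, the product has opposite signs and modulus at least $22^{-n}/(8n)$. The second term is at most $100^{-n}2^{n/2}$ there. Hence $Q_u$ has one root in each $I_l$, and Lemma 3 applies.

Fix $(i,t)$. Let $\hat u$ be obtained from $u$ by setting all bits with second index at least $t$ to zero. For a function $f$ on $[\Theta,2\Theta]$, let $\psi(f)$ be the coefficient of $y^i$ in the polynomial of degree less than $n$ that interpolates $f$ at the roots of $Q_{\hat u}$. Lagrange's formula and Lemma 3 give $|\psi(f)|\le n\,44^n\max|f|$. Define
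$$
\varphi_{it}(f)=\Theta\,4^t\,100^n\,\psi(f/P).
$$
This functional depends on $u$ only through $\hat u$. Since $Q_{\hat u}$ vanishes at the interpolation nodes,
$$
\varphi_{it}(p_uf)=-\Theta\,\psi(Ef),\qquad E(y)=\sum_{j=r}^{2r-1}E_jy^{j+1},\qquad u_{jt}\le E_j\le u_{jt}+\tfrac13, \tag{12}
$$
where $E_j=\sum_{t'\ge t}u_{jt'}4^{t-t'}$.

We check feasibility. If $j<n/2$, then $y^jE$ has degree less than $n$, so $|\psi(y^jE)|\le4/3$. If $j\ge n/2$, the general bound on $\psi$ gives $|\psi(y^jE)|\le C^j$. Since $\Theta\tau\le1$, it follows that
$$
R(p_u,\varphi_{it})=O(\Theta/\Xi)=O(k^2/\rho).
$$
For $\alpha\in\mathcal A$, put $y_0=\alpha/\Theta\le4/\rho$. By (12),
$$
|\varphi_{it}(p_u/(z-\alpha))|\le\Big|\psi\Big(\frac{E(y)-E(y_0)}{y-y_0}\Big)\Big|+\Big|\psi\Big(\frac{E(y_0)}{y-y_0}\Big)\Big|\le\sum_{j\ge i}E_jy_0^{j-i}+4n\,44^n(4/\rho)^{r+1}\le3 .
$$
Thus (9) holds with $V=C^k\rho^{1+m/2}$. The last term in (10) is then at most $C^k\rho^{2-m/2}\le1$, so $\|s_{p_u,\varphi_{it}}\|\le e^8+1$. Since $W\le k^2\log_2\rho$, $\rho\ge k^4$ and $\epsilon\le1/\rho$, the tuple $(p_u;(\varphi_{it})_{i,t})$ satisfies (6) for large $k$.

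Now let $u\ne\bar u$, and choose $(i,t)$ with $u_{it}\ne\bar u_{it}$ and $t$ minimal. Both tuples contain the same functional $\varphi_{it}$, and (12) gives
$$
|\varphi_{it}(q_u-q_{\bar u})|=|E_i-\bar E_i|\ge\tfrac23 .
$$
Fix the random choices. By Lemma 2, each announcement serves at most one of the $2^W$ problems. Averaging over the random choices gives $2^B\ge2^W/2$. Finally, $W=(\frac1{64}-o(1))k^2\log_2\rho$ as $k\to\infty$. ∎

## V. Communication analysis of d-IP

Table I collects the results for one Newton system, each in the parameter range of the cited theorems.

**Table I.** Worst-case communication for solving $\mathcal P$.

| Global scalars | Rounds | Reference |
|---|---|---|
| $2k$ (d-CG) | $k$ suffice | Remark 1 |
| $k$ | $k$ suffice | Theorem 1 |
| $k-1$ | $\Omega(\sqrt\kappa/k^2)$ | Theorem 2 |
| between $0$ and $(1-\beta)k$ | order $\sqrt\kappa\ln(1/\epsilon)$ | Theorems 1 and 3 |

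Thus $k$ is the smallest number of global scalars for which the number of rounds can be bounded independently of $\kappa$ and of the network. In particular, d-CG is within a factor of two of the minimum.

If $k\ge k_0$, $k\le T\le\sqrt\kappa/k^4$ and $\rho^{-k}\le\epsilon\le1/\rho$, Theorems 1 and 4 show that the optimal number of global bits has order $k^2\log(\sqrt\kappa/T)$. With floats of fixed length, the number of global words must therefore grow at least quadratically in $k$, even when all local arithmetic is exact.

**Remark 2 (The stopping rule of d-IP).** The inner loop of [1] tests $\|S\lambda-s\|_\infty\le\epsilon$. On $\mathcal P$, d-CG passes this test within $k$ iterations. If $\epsilon\le1/n_c$, every $\lambda$ that passes it satisfies $\|S\lambda-s\|\le\sqrt\epsilon$. Hence Theorem 3 also applies to this rule. □

**Remark 3 (Size of the network).** On a chain, announcing $G$ equally spaced entries of the exact solution splits (2) into independent pieces. These can be solved in $O(1+n_c/(G+1))$ rounds. For $T\ge k$, the chain length $O(kT)$ in Theorems 2 and 3 is therefore optimal up to a constant factor, which in Theorem 3 depends on $\beta$. □

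## VI. Summary and Outlook

We have shown that the global communication in the inner loop of d-IP cannot be removed without a loss of speed. Matching $k$ iterations of d-CG takes exactly $k$ global scalars, and saving a fixed fraction of them gives up the whole worst-case advantage over Chebyshev iteration.

These are worst-case statements about one Newton system in exact arithmetic. The hard data in Theorems 3 and 4 span many orders of magnitude, and we make no claim about typical power flow problems or about floating-point CG. The $k$ scalars in Theorem 1 are computed from the $2k$ moments $s^\top S^js$, $1\le j\le2k$. It remains open whether fewer than $2k$ scalars suffice when each must itself be a sum of local terms.

## Appendix

### A. Proof of Lemma 1

*Nodes.* Let $\xi_j=\Xi+(\kappa-\Xi)\sin^2(j\pi/(2N))$ for $j=0,\dots,N$. These are the extreme points of the Chebyshev polynomial of degree $N$ on $[\Xi,\kappa]$. Let $\ell_j$ be their Lagrange basis.

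Since $\xi_j\ge\Xi+\kappa j^2/(2N^2)$, comparison with an integral gives $\sum_j1/\xi_j\le\tau$. The signs of $\ell_j(0)$ alternate, so interpolating the Chebyshev polynomial yields
$$
\sum_j|\ell_j(0)|=\cosh\Big(N\operatorname{arcosh}\frac{\kappa+\Xi}{\kappa-\Xi}\Big)\le e^{N\sqrt{8\Xi/\kappa}}\le\Lambda .
$$
We have $\ell_j(z)=\ell_j(0)\prod_{i\ne j}(1-z/\xi_i)$. Hence $|\ell_j|\le|\ell_j(0)|$ on $[0,\Xi]$, and the coefficient of $z^i$ in $\ell_j$ has modulus at most $|\ell_j(0)|\tau^i/i!$. By (5),
$$
|\varphi(p\ell_j)|\le|\ell_j(0)|\frac{\Xi R}{2\Lambda},\qquad\sum_j|\varphi(p\ell_j)|\le\frac{\Xi R}2 . \tag{13}
$$

*Construction.* Put $w_j=\Xi^2|\ell_j(0)|/\Lambda$. Let $\mu$ be the measure with

- mass $1/(a\alpha)$ at each $\alpha\in\mathcal A$;
- mass $1/(k\Lambda)$ at each free root of $p$;
- mass $\mu_j=w_j-\frac1{k\Lambda}\sum_{\theta\text{ free}}\ell_j(\theta)$ at $\xi_j$.

We have $|\mu_j-w_j|\le w_j/\Xi^2\le w_j/4$. So $\mu$ is a positive measure with $k+N+1$ atoms in $[1,\kappa]$.

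Let $\pi_0,\dots,\pi_{k+N}$ be its orthonormal polynomials, with positive leading coefficients. We use this basis to identify $L^2(\mu)$ with $\mathbb R^{k+N+1}$. Let $J_p$ be the matrix of multiplication by $z$, which is tridiagonal, and let $s=s_{p,\varphi}=(\varphi(\pi_j))_j$. Both depend continuously on $p$.

View $s$ as a function and put $\nu(z)=s(z)\mu(\{z\})$. Then
$$
\sum_z\nu(z)f(z)=\varphi(f)\qquad\text{for }\deg f\le k+N. \tag{14}
$$
In particular, $\nu(\xi_j)p(\xi_j)=\varphi(p\ell_j)$.

*(a)* For $\deg f\le N$ we have $f(\theta)=\sum_j\ell_j(\theta)f(\xi_j)$, so the free roots cancel in $\int f\,d\mu$. Thus the moments of $\mu$ up to order $2T+3$ do not depend on $p$. They determine $\pi_0,\dots,\pi_{T+1}$ and the leading submatrix. They also determine $\omega=\mu(\mathbb R)^{1/2}$.

*(b)* By (13) and $\mu_j\ge\frac34w_j$,
$$
\|p(J_p)s\|^2=\sum_j\frac{\varphi(p\ell_j)^2}{\mu_j}\le\frac{R^2}{3\Lambda}\sum_j|\ell_j(0)|\le R^2 .
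$$

*(c)* The constant function $1$ corresponds to $\omega e_1$. Using $1/z=q+p/z$ and (14), we get
$$
\omega[J_p^{-1}s]_1=\sum_z\frac{\nu(z)}z=\varphi(q)+\sum_j\frac{\varphi(p\ell_j)}{\xi_j}.
$$
By (13), the last sum has modulus at most $R$. Furthermore, $\|\omega J_p^{-1}e_1\|^2=\int z^{-2}d\mu\le1+1+\frac54<4$. Hence $\omega\,|[\lambda-J_p^{-1}s]_1|\le2\|J_p\lambda-s\|$.

*(d)* For a root $\zeta$ of $p$, equation (14) with $f=p/(z-\zeta)$ reads
$$
\nu(\zeta)p'(\zeta)=\varphi\big(p/(z-\zeta)\big)-\sum_j\frac{\varphi(p\ell_j)}{\xi_j-\zeta}.
$$
Since $\xi_j-\zeta\ge\Xi/2$, the bound (13) gives $|\nu(\zeta)|\le v_\zeta$. In $\|s\|^2=\sum_z\nu(z)^2/\mu(\{z\})$, the roots therefore contribute at most the first two terms of (d). The nodes $\xi_j$ contribute at most $R^2$, by (b) and because $|p(\xi_j)|\ge1$. ∎

### B. Proof of Lemma 3

*Statement 1.* For $j\ne l$, the factor $|1-z/\zeta_j|$ lies between $|l-j|/(4n)$ and $1$. Hence the product is at least
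$$
\frac{(l-1)!\,(n-l)!}{(4n)^{n-1}}\ge\frac{(n-1)!}{(8n)^{n-1}}\ge(8e)^{-n}\ge22^{-n}.
$$

*Statement 2.* Write $\alpha_i=2(1+i^2/L^2)$. Then $\sum_i1/\alpha_i\le\frac12+\frac{\pi L}4\le1.3L$, so $a\le3L$. We claim that
$$
|P'(\alpha)|\ge\alpha\exp\Big(-5L+\frac{\alpha L^2}{3m}\Big)\qquad\text{for all }\alpha\in\mathcal A. \tag{15}
$$
For $\alpha=1$, this follows from $|P'(1)|=\prod_i(1-1/\alpha_i)\ge e^{-2.6L}$. For $\alpha=\alpha_i$, with products over $0\le l\le m$,
$$
|P'(\alpha_i)|=(\alpha_i-1)\frac{L^2}2\,\frac{\prod_{l\ne i}|l^2-i^2|}{\prod_l(L^2+l^2)}\ge\frac{\alpha_i}8\,\frac{(m+i)!\,(m-i)!}{(m!)^2}\,\frac{\pi L}{\sinh(\pi L)} .
$$
Here we used $\prod_{l\ge1}(1+L^2/l^2)=\sinh(\pi L)/(\pi L)$. The quotient of factorials is at least $(1+i/m)^i\ge2^{i^2/m}$, and $i^2/m\ge\alpha_iL^2/(2m)-L$. Together with $\pi L/\sinh(\pi L)\ge2\pi e^{-\pi L}$, this proves (15).

At a fixed root we have $Q(\alpha)\ge e^{-2n\alpha/\Theta}$. Also $4n\alpha/\Theta\le\alpha L^2/(3m)$ by (8). So (9) and (15) give $v_\alpha\le4e^{5L}/\alpha$, and therefore
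$$
a\sum_{\alpha\in\mathcal A}\alpha v_\alpha^2\le(12Le^{5L})^2 .
$$
At a free root $\theta$ we have $|P(\theta)|\ge(K/8)^m$ and $|Q'(\theta)|\ge22^{-n}/(2\Theta)$. Moreover, $|Q/(z-\theta)|\le1$ on $[\Theta,2\Theta]$. Hence $v_\theta\le4\Theta V\,22^n(8/K)^m$. Inserting these bounds into (d) and using $12Le^{5L}+1\le e^{8L}$ gives (10). ∎
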